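\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\lest}{\tilde{\ell}}
\newcommand{\lpad}{\widehat{\ell}}
\newcommand{\Qest}{\widetilde{Q}}
\newcommand{\LPtrue}{\ensuremath{\mathrm{LP}(\ell)}}
\newcommand{\LPpad}{\ensuremath{\mathrm{LP}(\lpad\,)}}

\title{A Short Proof of Robustness for Fair Matching under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When merits in a two-sided market are uncertain, what each individual is entitled to usually has to be estimated by sampling.
Devic, Kempe, Sharan, and Korolova showed that if these estimates are padded slightly, the resulting linear program loses only a small multiplicative factor in fairness and in utility.
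We give a proof of their theorem that takes a few lines and uses no auxiliary results.
The padded entitlements are a mixture of the true entitlements and those of one other lottery over matchings, so a single coin flip between the true optimum and that lottery satisfies them.
The proof also improves the utility guarantee, to a factor that is tight at every level of fairness.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An algorithm that assigns applicants to jobs, or students to schools, sees only indirect evidence of how deserving they are.
\citet{singh2021} made this uncertainty the basis of a notion of individual fairness for rankings, as an alternative to the metric-based notion of \citet{dwork2012}.
\citet{devic2023} extended it to matchings in which individuals have preferences.
In their framework, an individual's \emph{entitlement} to her top $k$ choices is the probability that she would receive one of them if all merits were revealed.
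A lottery over matchings is \emph{$\phi$-fair} if it delivers at least a $\phi$ fraction of every entitlement.
The decision maker, or \emph{principal}, can find the best such lottery with a linear program (LP).

The entitlements are rarely known exactly, and the main theorem of \citet{devic2023} deals with this.
Suppose that there are $n$ individuals, and that each entitlement is estimated to within $\epsilon/2$.
The theorem says that the LP with suitably padded estimates is feasible, that its solution is $\frac{\phi(1+\epsilon/2)}{n\epsilon+1}$-fair, and that it retains a $\frac{1}{\phi n\epsilon+1}$ fraction of the optimal $\phi$-fair utility.
The utility guarantee is the substantial part, since it turns an additive error in the constraints into a multiplicative bound on the objective.

\paragraph{Contributions.}
We give a simpler proof of this theorem (Theorem~\ref{thm:main}).
Let $\delta=\frac{n\epsilon}{n\epsilon+1}$.
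We observe that the padded entitlements are exactly a mixture: the true entitlements have weight $1-\delta$, and the top-$k$ probabilities of a \emph{residual lottery} $R$ have weight $\delta$.
The principal owes a $\phi$ fraction of each part.
He can settle the second part by running $R$ with probability $\phi\delta$, and the first by running the true $\phi$-fair optimum the rest of the time.
This one step gives both feasibility and the utility guarantee.

The utility factor obtained in this way is $1-\phi\delta$.
It equals the earlier factor for $\phi\in\{0,1\}$, and is strictly larger in between.
For example, when $n\epsilon=1$ and $\phi=1/2$, it is $3/4$ instead of $2/3$.
Proposition~\ref{prop:tight} shows that it is tight for every $\phi$.

\section{Preliminaries}
\label{sec:preliminaries}

The model and its assumptions are those of \citet{devic2023}.

\subsection{The Setting and Fairness}

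A set $\X$ of $n$ individuals is to be matched one-to-one with a set $\Y$ of $n$ resources.
The preferences of individual $x$ are given by a bijection $r_x:\Y\to[n]$, with rank $1$ the best.
We identify a lottery over matchings with its matrix $P=(p_{x,y})$ of assignment probabilities.
This matrix is \emph{doubly stochastic}: it is non-negative, and its rows and columns sum to $1$.
Conversely, every doubly stochastic matrix comes from a lottery \citep{birkhoff1946}.

For any real matrix $A=(a_{x,y})$, let $s(A)$ be the array of its prefix sums in preference order,
\[
  s_{x,k}(A) := \sum_{y:\; r_x(y)\le k} a_{x,y} \qquad (x\in\X,\ k\in[n]),
\]
and set $s_{x,0}(A):=0$.
The map $s$ is linear, and the all-ones matrix $J$ has $s_{x,k}(J)=k$.
Inequalities between arrays are meant entrywise.

The merits $v_{x,y}$ of individuals for resources are drawn from a distribution $\Gamma$, with no ties at any resource.
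A pair $(x,y)$ \emph{blocks} a matching if $x$ prefers $y$ to her own resource and has higher merit for $y$ than its holder.
A matching with no blocking pair is \emph{stable}, and one stable matching is simultaneously best for all individuals \citep{gale1962}.
Let $Q$ be the lottery that draws merits from $\Gamma$ and outputs this matching.
The \emph{entitlements} are $\ell:=s(Q)$.

\begin{definition}
For $\phi\in[0,1]$, a doubly stochastic matrix $P$ is \emph{$\phi$-fair} if $s(P)\ge\phi\,\ell$.
\end{definition}

\subsection{The Principal's Utility}

Assigning $y$ to $x$ is worth $\mu_{x,y}\ge 0$ to the principal, so a lottery $P$ is worth $U(P):=\sum_{x,y}\mu_{x,y}\,p_{x,y}\ge 0$.

\section{Discussion and Related Work}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

The only earlier proof of the theorem that we know of is in \citet[Section~4.2 of the arXiv version]{devic2023}.
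It first establishes feasibility, by checking that the padded estimates meet the hypotheses of a separate proposition that converts cumulative distributions into LP solutions.
It then proves an entrywise comparison between the resulting solution and $Q$, and forms an affine combination of three matrices.
One coefficient is negative, so the row and column sums, the signs of the entries, the fairness constraints, and the utility each get their own verification.

We keep two ingredients of that proof.
One is the short calculation of the fairness factor.
The other is the entrywise comparison, which in our notation reads $R\ge0$.
The new step is to decompose the \emph{constraints} as a mixture, in Equation~\eqref{eq:split}, before looking for a solution.
The solution can then be read off as a convex combination of two lotteries.
It is automatically a lottery, its utility bound is immediate, and no separate feasibility argument is needed.

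The decomposition also explains the earlier constant.
Rewritten in terms of $R$, the three-matrix combination of \citeauthor{devic2023} lies on the same segment as ours, between the true optimum and $R$.
It gives $R$ the weight $\frac{\phi n\epsilon}{\phi n\epsilon+1}$, while \eqref{eq:split} shows that $\frac{\phi n\epsilon}{n\epsilon+1}$ is enough.

\subsection{Related Work}

\paragraph{Fairness under Uncertainty.}
\citet[Proposition~4.4]{singh2021} stated a version of the theorem for rankings, with utility factor $\frac{1}{n\epsilon+1}$; \citet{devic2023} report an error in its proof.
\citet{shen2023} study assignment under uncertain priorities, and \citet{devic2024} study the stability of uncertainty-aware rankings when the underlying predictions change.

\paragraph{Mixtures.}
The tools behind our argument are standard.
Writing a distribution that dominates a multiple of another as a mixture with a residual is the splitting device of Markov chain theory \citep{athreya1978,nummelin1978}.
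Mixing feasible solutions is how one shows that the value of a maximization LP is concave in its right-hand side \citep[Theorem~5.1]{bertsimas1997}, and \citet{tercan2025} combine such a split with concavity for constrained Markov decision processes.
Here, concavity and non-negativity alone would give only the factor $1-\delta$.
We obtain $1-\phi\delta$ by running $R$ for just a $\phi$ fraction of its weight, in the same way that \citet{singh2021} achieve $\phi$-fairness by running Thompson sampling with probability $\phi$.
Our proof does not invoke any of these results.

\section{Technical Results}
\label{sec:results}

\subsection{Optimal $\phi$-Fair Allocations}

Fix $\phi\in[0,1]$. For an array $b=(b_{x,k})$, consider the linear program
\[
  \mathrm{LP}(b):\qquad \text{maximize } U(P) \quad\text{subject to}\quad s(P)\ge\phi\, b,\quad P \text{ doubly stochastic}.
\]
Its feasible region is compact, so it has an optimal solution whenever it is feasible.
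The principal would like to solve \LPtrue, which is feasible because $s(Q)=\ell\ge\phi\,\ell$.

\subsection{Using Estimated Entitlements}

The algorithm of \citet{devic2023} samples merits from $\Gamma$ repeatedly and averages the corresponding stable matchings.
This yields a doubly stochastic matrix $\Qest$ and the \emph{estimates} $\lest:=s(\Qest)$.
For a parameter $\epsilon>0$, the algorithm then solves \LPpad{} with the \emph{padded estimates}
\[
  \lpad_{x,k}:=\frac{\lest_{x,k}+k\epsilon}{n\epsilon+1}.
\]
The following is their main theorem, strengthened by the middle term of \eqref{eq:utility}.
It holds for any doubly stochastic $Q$ and $\Qest$.\footnote{The original proof also uses the fact that the estimates come from a doubly stochastic matrix. Closeness to $\ell$ alone would not suffice: if $\phi=1$ and $\lest_{x,n}>1$, then \LPpad{} is infeasible.}

\begin{theorem}
\label{thm:main}
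Let $\phi\in[0,1]$ and $\epsilon>0$, and suppose that $|\lest_{x,k}-\ell_{x,k}|\le\epsilon/2$ for all $x,k$.
Then \LPpad{} is feasible.
If $\widehat P$ is optimal for \LPpad{} and $P^*$ is optimal for \LPtrue, then $\widehat P$ is $\frac{\phi(1+\epsilon/2)}{n\epsilon+1}$-fair, and
\begin{equation}
\label{eq:utility}
  U(\widehat P)\;\ge\;\Bigl(1-\frac{\phi n\epsilon}{n\epsilon+1}\Bigr)\,U(P^*)\;\ge\;\frac{1}{\phi n\epsilon+1}\,U(P^*).
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta:=\frac{n\epsilon}{n\epsilon+1}$ and $R:=\frac{1}{n\epsilon}(\Qest-Q+\epsilon J)$.
The rows and columns of $\Qest-Q$ sum to $0$.
Its prefix sums lie in $[-\epsilon/2,\epsilon/2]$, so its entries, being differences of two prefix sums, are at least $-\epsilon$.
Hence $R$ is doubly stochastic.
Since $n\epsilon\, s_{x,k}(R)=\lest_{x,k}+k\epsilon-\ell_{x,k}$, the definition of $\lpad$ reads
\begin{equation}
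\label{eq:split}
  \lpad=(1-\delta)\,\ell+\delta\, s(R).
\end{equation}

Consider the lottery $W:=(1-\phi\delta)\,P^*+\phi\delta\,R$.
As $1-\phi\delta\ge1-\delta$ and $s(P^*)\ge\phi\,\ell\ge0$,
\[
  s(W)\;\ge\;(1-\delta)\,\phi\,\ell+\phi\delta\, s(R)\;=\;\phi\,\lpad .
\]
So $W$ is feasible for \LPpad, and $U(\widehat P)\ge U(W)\ge(1-\phi\delta)\,U(P^*)$.
This gives \eqref{eq:utility}, because $\phi\delta\le\frac{\phi n\epsilon}{\phi n\epsilon+1}$.

Finally, $\lest_{x,k}+k\epsilon\ge\ell_{x,k}+\epsilon/2\ge(1+\epsilon/2)\,\ell_{x,k}$, since $k\ge1\ge\ell_{x,k}$.
Therefore $s(\widehat P)\ge\phi\,\lpad\ge\frac{\phi(1+\epsilon/2)}{n\epsilon+1}\,\ell$.
\end{proof}

\citet{devic2023} showed that their guarantees are tight when $\phi=1$.
The improved utility factor is tight for all $\phi$, already with three individuals.

\begin{proposition}
\label{prop:tight}
For every $n\ge3$, $\epsilon\in(0,1]$, and $\phi\in[0,1]$, there are an instance and estimates satisfying the hypothesis of Theorem~\ref{thm:main} for which $U(P^*)=1$ and $U(\widehat P)=1-\frac{\phi n\epsilon}{n\epsilon+1}$.
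\end{proposition}

\begin{proof}
Let $\X=\Y=[n]$.
The preference list of individual $1$ begins with the resources $2,1,3$, and that of each $x\ne1$ begins with $1,x$.
The merits are deterministic and without ties.
Individual $y$ has the highest merit for resource $y$, and $v_{3,1}>v_{2,1}$.
The principal's utility is $U(P)=p_{1,1}$.

In a stable matching $M$, each $x$ gets resource $x$ or one that she prefers, since otherwise $(x,x)$ blocks.
If $M(1)=2$, this forces $M(2)=1$ and $M(3)=3$, and then $(3,1)$ blocks.
So $M(1)=1$, which forces $M(x)=x$ for all $x$.
Thus $Q$ is the identity matrix $I$, and $U(P^*)=1$.

Let $T_j$ be the permutation matrix that swaps $1$ and $j$, and take $\Qest=(1-\epsilon)I+\frac{\epsilon}{2}(T_2+T_3)$.
The error $\lest_{x,k}-\ell_{x,k}$ is $\epsilon/2$ for $(x,k)\in\{(1,1),(2,1),(3,1)\}$, is $-\epsilon/2$ for $(x,k)=(1,2)$, and is $0$ elsewhere.
Every $x\neq1$ ranks resource $1$ first, so any $P$ feasible for \LPpad{} satisfies
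\[
  1-p_{1,1}\;=\;\sum_{x\ne1}p_{x,1}\;\ge\;\phi\sum_{x\ne1}\lpad_{x,1}
  \;=\;\phi\cdot\frac{\epsilon+(n-1)\epsilon}{n\epsilon+1}\;=\;\frac{\phi n\epsilon}{n\epsilon+1}.
\]
Hence $U(\widehat P)\le1-\frac{\phi n\epsilon}{n\epsilon+1}$, and Theorem~\ref{thm:main} gives equality.
\end{proof}

\section{Extensions}
\label{sec:extensions}

The objective played no part in showing that $W$ is feasible, so the proof applies to other objectives as well.

\paragraph{Beyond Non-negative Utilities.}
If the $\mu_{x,y}$ have arbitrary signs, let $U_{\min}$ be the least value of $U$ on doubly stochastic matrices.
Since $U(R)\ge U_{\min}$, we get $U(\widehat P)-U_{\min}\ge(1-\phi\delta)\,(U(P^*)-U_{\min})$.

\paragraph{Beyond Linear Objectives.}
Theorem~\ref{thm:main} holds for every continuous, concave, non-negative function $U$ on doubly stochastic matrices, because then $U(W)\ge(1-\phi\delta)\,U(P^*)+\phi\delta\,U(R)$.
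This covers the smallest expected utility of any individual.
It does not cover objectives that depend on more than the assignment probabilities, such as the expectation of the smallest realized utility.

\section{Future Work}
\label{sec:future-work}

The estimates in Proposition~\ref{prop:tight} are chosen adversarially, so the proposition gives no lower bound on the number of samples.
The utility argument uses the accuracy of the estimates only through the one-sided condition $\Qest+\epsilon J\ge Q$.
It would be interesting to determine how many samples are needed for a given loss in fairness and utility, when the padding may also be adapted to the observed matchings.

\end{document}
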